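# Robust Oscillation and the Complexity of Fragmentation in Hegselmann–Krause Dynamics with Prejudices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous prejudices can protect the fragmentation of Hegselmann–Krause (HK) dynamics against noise. We ask whether the resulting opinion pattern must come to rest, and how hard it is to tell whether a cleavage will last. Opinions are scalar, and all agents share one confidence bound and one attraction strength $\alpha$. For every $\alpha\in(0,1)$, some population has a nonconstant attracting cycle that survives all sufficiently small bounded noise. With only two prejudice values, such cycles exist for all sufficiently small $\alpha$, whereas every noise-free trajectory converges if $\alpha>2/3$. If $\alpha$ is a sufficiently small rational constant and the number of prejudice values is unrestricted, periods can be exponential in the number of agents. In the same setting it is PSPACE-complete to decide whether given initial opinions remain fragmented, even under noise whose strength is a small fixed fraction of the confidence bound.

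## 1 Introduction

Opinion dynamics offers two classical explanations of lasting disagreement. In the Friedkin–Johnsen model [1], each agent is tied to a prejudice. In the Hegselmann–Krause (HK) model [2], each agent ignores opinions outside a confidence bound. The second explanation is fragile, since small independent bounded noise brings the HK model to approximate consensus [3]. Su, Guo, Chen and Chen [4] therefore combined the two mechanisms. For two prejudice values, they bounded the limiting distance of each agent from its prejudice, and showed that two robust camps form when the values are far enough apart.

This leaves open what happens when agents with different prejudices keep interacting. The neighboring results all suggest convergence. Each of the two parent models converges, the first when every agent is prejudiced. Agents attracted to one common prejudice converge to it [5–7], and the scalar HK model with completely stubborn agents converges [8]; see [9] for a review. Cycles were recently found in HK models with unequal confidence bounds [10–12], where confidence is not mutual; see also [13] on oscillation under bounded confidence. Chazelle [14] obtained exponential periods and Turing completeness for general influence systems, whose directed graphs and update rules can be programmed freely. To our knowledge, neither nonconvergence nor computational hardness was known for the prejudiced model, where confidence is mutual and agents differ only in their prejudices.

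In this paper we prove three results about that model.

1. For every attraction strength $\alpha\in(0,1)$, some population oscillates forever from an open set of initial opinions, under all sufficiently small noise (Theorem 2.2).
2. For all sufficiently small $\alpha$ this already happens with two prejudice values, which is exactly the model of [4]. With two values and $\alpha>2/3$, every noise-free trajectory converges (Theorem 3.1).
3. For each sufficiently small rational $\alpha$ and unrestricted prejudices, robust periods can be exponentially long, and deciding whether a cleavage lasts is PSPACE-complete (Theorem 4.1).

Thus ***the prejudices that make a cleavage robust can also keep opinions moving forever, and, unless P = PSPACE, no polynomial-time criterion decides in general whether a cleavage lasts.*** The negative results use large, specially designed populations. They make no claim about typical ones.

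The mechanism is that a prejudice holds an agent away from the mean of its neighbors. A new link therefore displaces its two ends by unequal amounts and exerts a net push on their surroundings. We use this push first as negative feedback and then for computation.

Sec. 2 introduces the model and constructs oscillations for every $\alpha$. Sec. 3 treats two prejudices, Sec. 4 treats the complexity of fragmentation, and Sec. 5 concludes. All lemmas are proved in the Appendix.

## 2 Robust oscillation of HK-type models

### 2.1 Noisy HK model with prejudices

Agent $i\in\{1,\dots,n\}$ has an opinion $x_i(t)\in[0,1]$ and a prejudice $J_i\in[0,1]$. Given a confidence bound $\epsilon>0$ and an attraction strength $\alpha\in(0,1)$, the opinions evolve by

$$
x_i(t+1)=\Pi\Big(\alpha J_i+\frac{1-\alpha}{|\mathcal N_i(x(t))|}\sum_{j\in\mathcal N_i(x(t))}x_j(t)+\xi_i(t+1)\Big).\tag{2.1}
$$

Here $\mathcal N_i(x)=\{j:|x_j-x_i|\le\epsilon\}$, and $\Pi$ is the projection onto $[0,1]$. The noise is any sequence with $|\xi_i(t)|\le\delta$, which includes the i.i.d. noise of [4]. The projection only replaces $\xi_i(t)$ by a number of no larger modulus, so we omit it.

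We say that $i$ *sees* $j$ if $j\in\mathcal N_i(x)$. This defines the undirected *confidence graph* $G(x)$. Put $\lambda=1-\alpha$ and $c_i=\alpha J_i$. On a fixed graph $G$ the noise-free update is

$$F_G(x)=c+\lambda P_Gx,$$

with $P_G$ stochastic. It is a $\lambda$-contraction in the maximum norm $\|\cdot\|$.

Our examples are built on the real line with $\epsilon$ equal or close to $1$. An affine change of variable then places them in $[0,1]$. As in [11], we use weighted *groups*. A group is a set of agents with the same prejudice and initial opinion, and its *weight* is proportional to its size.

### 2.2 Robust cycles

**Definition 2.1.** A *cycle* is a periodic noise-free trajectory $\hat x$. It is *robust* if there are $r,\delta_0>0$ such that, whenever $\|x(0)-\hat x(0)\|\le r$ and $\delta\le\delta_0$, every noise sequence gives

$$G(x(t))=G(\hat x(t))\ \text{ for all }t,\qquad \limsup_{t\to\infty}\|x(t)-\hat x(t)\|\le\delta/\alpha .$$

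A robust cycle of minimal period greater than one is a *robust oscillation*.

Along an oscillation the graph changes infinitely often, because each $F_G$ is a contraction. If all pairwise distances along a cycle differ from $\epsilon$ by at least $\gamma>0$, the cycle is robust with $r=\gamma/3$ and $\delta_0=\alpha r$. Indeed, an error $e\le r$ does not alter the graph, so the next error is at most $\lambda e+\delta\le r$.

### 2.3 Oscillation caused by prejudice

**Theorem 2.2.** *For every $\alpha\in(0,1)$ there are $n$, $\epsilon$ and $J_1,\dots,J_n$ for which system (2.1) has a robust oscillation.*

At $\alpha=0$ the noise-free system is the original HK model, and at $\alpha=1$ it stops after one step. These are therefore the only strengths that guarantee convergence.

The proof uses two lemmas. The first is a variant of the generic periodicity theorems of Chazelle [14] and Gaivão and Pires [15]. We use it as a tool and claim no novelty for it.

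**Lemma 2.3.** *Fix $\alpha$ and $J_1,\dots,J_n$. For almost every $\epsilon$, every noise-free trajectory converges to a robust cycle.*

The second lemma lets us treat some groups as immobile. A *frame* is a collection of groups at assigned positions, no two at distance exactly $1$, some of which are called *anchors*. Each frame group must see an anchor, and its position must equal

$$c+\lambda\cdot(\text{weighted mean of the anchors it sees}).\tag{2.2}$$

The other groups are *mobile*. When a frame is present, $F_G$ denotes the update of the mobile groups with the frame held fixed.

**Lemma 2.4.** *Let $K$ be a compact box of mobile positions. Let $\mathcal G$ be a set of graphs on the groups that agree with the confidence graph on the frame and join no mobile group to an anchor. Suppose that:*

*(i) every configuration close enough to $K\times\{\text{frame positions}\}$ has its confidence graph in $\mathcal G$, for all $\epsilon$ close enough to $1$;*

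*(ii) $F_G$ maps $K$ into its interior for each $G\in\mathcal G$;*

*(iii) for each $G\in\mathcal G$, at the fixed point of $F_G$ some edge of $G$ is longer than $1$ or some non-edge is shorter than $1$.*

*Then some system (2.1), with the same $\alpha$ and the same number of prejudice values, has a robust oscillation.*

*Proof of Theorem 2.2.* Implied constants depend only on $\alpha$. Choose a small $\rho>0$, then a much smaller $w>0$, and put $\omega=w^3$.

The mobile groups $A,B,U$ have weights $w,1,w$, and $K$ is the cube of radius $0.02$ about $(0,\,0.6,\,1)$. The frame consists of:

- one anchor at $2.4$;
- groups $V_1,\dots,V_N$ of weight $\omega$, at positions $v_1<\dots<v_N$ near $1.6$ to be chosen;
- a group $H$ near $1.8$, chosen so that $H$ and the $V_k$ together have weight $1$ and mean $1.8$.

The prejudices of the frame groups are determined by (2.2). In $K$, group $A$ sees $B$, and $U$ sees $B$, $H$ and every $V_k$. Two things are undecided: the indicator $s$ of the edge $AU$, and the number $k$ of groups $V_j$ seen by $B$. Call the resulting graphs $G_{s,k}$.

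Set $c_A=-0.6\lambda$ and $c_U=1-1.2\lambda$. If $B$ is held at $b$, the rest positions of $A$ and $U$ solve

$$x_A=c_A+\lambda\frac{b+wx_A+swx_U}{1+w+sw},\qquad x_U=c_U+\lambda\frac{b+1.8+wx_U+swx_A}{2+w+sw}.$$

The solutions $x_A^s(b),x_U^s(b)$ are affine in $b$ with slopes in $[0,1]$, and do not depend on the $v_j$. For $|b-0.6|\le0.02$, expansion in $w$ gives

$$x_U^s-x_A^s=1-\tfrac\lambda2(b-0.6)+O(w),\tag{2.3}$$

$$(x_A^1+x_U^1)-(x_A^0+x_U^0)=\lambda w\big[-0.2+(\lambda-\tfrac54)(b-0.6)\big]+O(w^2)\le-0.1\lambda w.\tag{2.4}$$

So a move of $B$ to the right creates the edge $AU$, and this edge pushes $B$ to the left.

Let $\mu(b)=(b-c_B)/\lambda$. At the fixed point for $G_{s,k}$, the position of $B$ is the root of

$$R_{s,k}(b)=(b-\mu)+w(x_A^s-\mu)+w(x_U^s-\mu)+\omega\sum_{j\le k}(v_j-\mu).$$

While $k\omega\le1$, the slope of $R_{s,k}$ lies in $[-3/\lambda,-\alpha/\lambda]$. Denote the roots for $s=0$ and $s=1$ by $b_k$ and $b_k'$.

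Choose $c_B$ so that $b_0=0.6-\rho$. Then $\mu(b_0)=b_0+O(w)$. Define recursively

$$v_{k+1}=b_k+1-\omega,$$

and stop at the first $N$ with $b_N\ge0.6+\rho$. Before stopping, $R_{0,k+1}(b_k)=\omega(v_{k+1}-\mu(b_k))\in[\omega/2,2\omega]$. Hence

$$\lambda\omega/6\le b_{k+1}-b_k\le2\lambda\omega/\alpha .$$

So the recursion stops with $N\omega=O(\rho)$, and the $v_k$ increase. Also $v_k=1.6+O(\rho)$, and $H$ lies at $1.8+O(\rho)$. This gives condition (i) of Lemma 2.4. Each $F_{G_{s,k}}$ moves the center of $K$ by $O(\rho)<0.02\alpha$, which gives (ii).

By (2.4), $b_k'\le b_k-\lambda^2w^2/30$. We check (iii) in four cases.

- For $s=0$ and $k<N$, the non-edge $BV_{k+1}$ has length $1-\omega$.
- For $s=0$ and $k=N$, the non-edge $AU$ is shorter than $1$, by (2.3).
- For $s=1$ and $k\ge1$, the edge $BV_k$ has length at least $1+\lambda^2w^2/30-O(w^3)>1$.
- For $s=1$ and $k=0$, the edge $AU$ is longer than $1$, by (2.3).

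Lemma 2.4 completes the proof. $\square$

## 3 HK model with two prejudices

The preceding construction uses many prejudice values. In this part there are at most two, as in [4].

### 3.1 Strong and weak prejudices

**Theorem 3.1.** *Consider system (2.1) with at most two prejudice values.*

*(a) If $\alpha>2/3$, every noise-free trajectory converges, for all $n$ and $\epsilon$.*

*(b) For every sufficiently small $\alpha>0$, some such system has a robust oscillation.*

Together with Theorem 2.2, part (a) shows that the number of prejudice values matters. Part (b) needs a frame that can be built from two values.

**Lemma 3.2.** *Let $a\to0^+$, and suppose that $\alpha=a^4$, $c_-\to-0.7$, $c_+/a\to0.7$ and $\nu\to1$. For small $a$ there is a frame in which every group has $c\in\{c_-,c_+\}$. Its anchors lie to the right of $1.6$. Its only other groups are $V$ at $\nu$ and $H$ at $1.25+o(1)$, and their weights may be chosen freely.*

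### 3.2 Proof of the two regimes

*Proof of Theorem 3.1(a).* With one prejudice value $J$, the quantity $\max_i|x_i-J|$ contracts. So let the two values differ by $\Delta>0$, and call the agents *low* and *high* accordingly.

As in [4], $|x_i(t+1)-J_i|\le\lambda(|x_i(t)-J_i|+\epsilon)$. Since $\lambda/\alpha<1/2$, agents of the same type eventually all see each other. The diameter $d(t)$ of the opinions satisfies $d(t+1)\le\alpha\Delta+\lambda d(t)$, so $\limsup d(t)\le\Delta$. At time $t+1$, each high opinion exceeds each low one by at least $\alpha\Delta-\lambda d(t)$, which is eventually positive.

The update preserves the order within a type. Agents of one type with the same neighbors merge forever. After the last merger we therefore have low clusters $u_1<\dots<u_k$ and high clusters $v_1<\dots<v_l$, and clusters of one type have distinct neighborhoods.

Let $u_i$ see $r_i$ high clusters. Then $0\le r_1<\dots<r_k\le l$. Each $j\in\{1,\dots,l-1\}$ occurs among the $r_i$, because $v_j$ and $v_{j+1}$ have different neighbors. If $k\ne l$, this determines the graph, and the trajectory converges. If $k=l$, two graphs are possible: $G_0$ with $r_i=i-1$, and $G_1$ with $r_i=i$.

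Let $F_0,F_1$ be the corresponding maps of the cluster positions. Both preserve the closed convex set $\{u_1\le\dots\le u_k\le v_1\le\dots\le v_k\}$. This set therefore contains the fixed point $\bar x$ of $(F_0+F_1)/2$. Hence $f=(F_1(\bar x)-F_0(\bar x))/2$ satisfies $f_{u_i}\ge0\ge f_{v_i}$.

Fix an index $i$ maximizing $h=f_{u_i}-f_{v_i}$. Write $\operatorname{osc}$ for the largest coordinate minus the smallest, so that $\operatorname{osc}f\le2h$. The deviation $y=x-\bar x$ obeys

$$y(t+1)=\lambda P_{G(x(t))}\,y(t)\pm f,$$

with the plus sign for $G_1$. If $h=0$, then $f=0$ and $y\to0$. Otherwise

$$\limsup_{t\to\infty}\lambda\operatorname{osc}y(t)\le 2\lambda h/\alpha<h .$$

Let $\bar\ell$ be the value of $v_i-u_i$ at $\bar x$. For large $t$, a step with $G_0$ gives $v_i-u_i>\bar\ell$, and a step with $G_1$ gives $v_i-u_i<\bar\ell$. If $\bar\ell\ge\epsilon$, then $G_0$ is always followed by $G_0$. If $\bar\ell<\epsilon$, then $G_1$ is always followed by $G_1$. In both cases the graph is eventually constant, and the trajectory converges. $\square$

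*Proof of Theorem 3.1(b).* Put $a=\alpha^{1/4}$. We use three mobile groups $A,B,U$ and the frame of Lemma 3.2.

| group | $A$ | $B$ | $U$ | $V$ | $H$ |
|---|---|---|---|---|---|
| $c$ | $c_-$ | $c_+$ | $c_+$ | $c_-$ | $c_-$ |
| weight | $a$ | $1$ | $a^2$ | $0.4a^3$ | $h$ |
| base position | $-0.7-0.35a$ | $0$ | $0.3$ | $1-a/8$ | $1.25+o(1)$ |

Near these positions the edges $AB$, $BU$, $UV$ and $UH$ are present. The only undecided edges are $AU$ and $BV$, with indicators $s$ and $r$. Call the four graphs $G_{s,r}$.

We choose the parameters so that the base position $x^0$ is the fixed point for $G_{0,0}$. The equation of $A$ gives $c_-=-0.7+o(1)$, and that of $B$ gives $c_+=0.7a+O(a^2)$. Lemma 3.2 then supplies the frame. Finally, the equation of $U$ determines $h$, with $h/(1+h)\to0.3/1.25=0.24$.

In the coordinates $y=x-x^0$, the update for $G_{s,r}$ is $y\mapsto\lambda Py+f$, where $P$ is the mobile block of the averaging matrix and

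$$f_A=(0.3+o(1))sa^2,\qquad f_B=(0.4+o(1))ra^3,\qquad f_U=-(0.76+o(1))sa .$$

Let $\rho=0.01$ and

$$K=\{|y_A|\le\rho+a^{3/2},\ |y_B|\le\rho,\ |y_U|\le0.9\rho\}.$$

For $y\in K$, the three updated coordinates are bounded in modulus by

$$\rho+O(a^2),\qquad \rho-0.1\rho a^2+O(a^{5/2}),\qquad 0.76\rho+o(1),$$

respectively. So conditions (i) and (ii) of Lemma 2.4 hold for small $a$.

At the fixed point for $G_{s,r}$, the equations of $A$, $B$ and $U$ read

$$
\begin{aligned}
y_A-y_B&=0.3sa^2+o(a^2)+O(a^2\|y\|),\\
a(y_B-y_A)+a^2(y_B-y_U)&=0.4ra^3+o(a^3)+O(a^3\|y\|),\\
y_U&=0.76y_B-0.76sa+o(a)+o(\|y\|).
\end{aligned}
$$

They give $\|y\|=O(a)$ and

$$y_B-y_U=a(0.3s+0.4r)+o(a),\qquad 0.24\,y_B=a(0.4r-0.46s)+o(a).$$

Therefore

$$
\begin{aligned}
x_U-x_A&=1+a(0.35-0.3s-0.4r)+o(a),\\
x_V-x_B&=1+\frac{a}{0.24}(0.46s-0.4r-0.03)+o(a).
\end{aligned}
$$

Neither distance equals $1$. The first is below $1$ exactly when $r=1$, and the second exactly when $s=0$. The confidence graph at the fixed point is thus $G_{r,1-s}$, which never equals $G_{s,r}$. This is condition (iii), and Lemma 2.4 applies. $\square$

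## 4 Complexity of robust fragmentation

### 4.1 The cleavage problem

Fix a rational $\alpha$. An instance of $\mathrm{CLEAVAGE}(\alpha)$ consists of rational $\epsilon$, $J_1,\dots,J_n$ and $x(0)$, with the agents listed individually. The noise strength is $\delta=\alpha^2\epsilon$. It is promised that one of the following holds, and the task is to decide which.

- **(F)** For every noise sequence, $G(x(t))$ has the same two components at all times, each with $n/2$ agents.
- **(C)** For every noise sequence, $G(x(t))$ is connected from some time on.

The promise excludes every instance whose answer depends on the noise. In particular, any test for almost sure permanent fragmentation under i.i.d. noise of this strength would solve the problem.

**Theorem 4.1.** *There is $\alpha_0>0$ such that the following hold for every $\alpha\in(0,\alpha_0)$.*

*(a) If $\alpha$ is rational, the promise problem $\mathrm{CLEAVAGE}(\alpha)$ is PSPACE-complete.*

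*(b) There is $C=C(\alpha)$ such that, for every $L\ge1$, some system (2.1) with at most $CL$ agents has a robust oscillation of minimal period at least $2^L$.*

### 4.2 Computation by prejudiced agents

We first show that weakly prejudiced agents can imitate any *chain*

$$\dot z_k=f_k^-(z_{k-1})+f_k^0(z_k)+f_k^+(z_{k+1})+e_k(\tau),\qquad 1\le k\le m,\tag{4.1}$$

where $f_1^-=f_m^+=0$ and $z(0)\in\{-1,0,1\}^m$ is prescribed. A *$\sigma$-solution* is a solution for some measurable errors with $|e_k|\le\sigma$.

**Lemma 4.2.** *Let $\mathcal F$ be a finite set of Lipschitz functions, and let $M\ge1$ and $\sigma>0$. There are $\eta,\alpha_0\in(0,1/2)$ with the following property. For each $\alpha\in(0,\alpha_0)$ and each chain with functions in $\mathcal F$, there are a system of at most $C(\alpha)m$ agents in two equal halves, an initial state, and affine functions $z_k(x)$ of the opinions. If $\delta\le\alpha^2$ and $|\epsilon-1|\le\alpha^2$, then, as long as $\|z\|\le M$:*

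*(a) the linear interpolation of $z(x(t))$ at the times $\tau=\alpha\eta t$ is a $\sigma$-solution;*

*(b) each half is connected, and the halves are joined if $z_m\ge1/2$ and are not joined if $z_m\le-1/2$.*

*For fixed rational $\alpha$, the data are rational and computable in polynomial time.*

We next show that chains can compute. A *pipeline* is a sequence of stages, each storing one bit. On receiving a message from $\{1,\dots,16\}$, a stage consults its own table. From the message and its bit, the table gives a new bit and at most one message for the next stage. The first stage receives the message $1$ infinitely often.

A *divider* is a stage that flips its bit at every message and forwards every second message. A pipeline is *padded* if at least the first half of its stages are dividers.

**Lemma 4.3.** *There are a finite set $\mathcal F$ of Lipschitz functions and constants $M,\sigma$ with the following property. Every padded pipeline with $L$ stages has an explicit chain of length $m=2L+3$, with functions in $\mathcal F$, all of whose $\sigma$-solutions satisfy $\|z\|<M$ and:*

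*(a) if the bit of the last stage is always $0$, then $z_m\le-1/2$ at all times;*

*(b) if that bit is eventually always $1$, then $z_m\ge1/2$ from some time on;*

*(c) if all stages are dividers, each of $z_m\ge1/2$ and $z_m\le-1/2$ holds on infinitely many disjoint intervals of length $2^L$.*

*Proof of Theorem 4.1.* Apply Lemma 4.2 to the data of Lemma 4.3. Since every $\sigma$-solution stays below $M$, the imitation is valid for all time.

(a) For membership, round each update to a grid in $[0,1]$ of mesh $1/\lceil1/\delta\rceil$. The rounding errors form an admissible noise sequence. The rounded system is deterministic and has exponentially many states. In polynomial space we can run it until it must have entered its final cycle. By the promise, its graph is then connected exactly in case (C).

For hardness, take a formula $\mathsf Q_qX_q\cdots\mathsf Q_1X_1\,\psi$, with quantifiers $\mathsf Q_j$ and with $\psi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [16]. That one-way arrays can evaluate such formulas is known [17]; we give the version we need.

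Read a message as four Boolean registers $b,c,d,v$. Every stage below, except the last, forwards each message it receives. Number the messages $r=0,1,\dots$, and let $X_j(r)$ be the $j$-th binary digit of $r$, counting from the least significant.

A *$j$-counter* is a stage setting $c=1$, followed by $j$ stages that each perform

$$(b,c,s)\leftarrow(s,\ c\wedge s,\ c\oplus s).$$

Here $s$ is the stage's own bit, initially $0$. Message $r$ leaves the counter with $b=X_j(r)$ and $c=X_1(r)\wedge\dots\wedge X_j(r)$.

Use a fresh counter for each literal of $\psi$. Accumulate the current clause in $d$ and the conjunction of the clauses in $v$. Message $r$ then carries $v=\psi(X(r))$.

Next, for $j=1,\dots,q$, append a $j$-counter and a quantifier stage. If $b=0$, this stage stores $v$. If $b=1$, it replaces $v$ by its conjunction with the stored bit when $\mathsf Q_j=\forall$, and by the disjunction when $\mathsf Q_j=\exists$.

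Suppose that $X_1(r)=\dots=X_j(r)=1$. The stored bit then comes from message $r-2^{j-1}$, which differs from $r$ only in digit $j$. By induction on $j$, message $r$ leaves this stage with $v=\mathsf Q_jX_j\cdots\mathsf Q_1X_1\psi$, evaluated at the remaining digits of $r$.

A last stage starts with $s=0$ and performs $s\leftarrow s\vee(c\wedge v)$. Its bit stays $0$ if the formula is false and is eventually always $1$ if it is true. Pad the pipeline by placing equally many dividers in front. It has polynomial length, so Lemmas 4.3 and 4.2 give an instance in polynomial time. This instance satisfies (F) if the formula is false and (C) if it is true.

(b) Take a pipeline of $L$ dividers, and choose $\epsilon$ with $|\epsilon-1|\le\alpha^2$ for which Lemma 2.3 holds. The noise-free trajectory converges to a robust cycle. By Lemma 4.3(c), on this cycle $z_m\ge1/2$ for $2^L$ consecutive steps, and $z_m\le-1/2$ at some step. Its minimal period therefore exceeds $2^L$. $\square$

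## 5 Conclusions

Mutual confidence and a common confidence bound do not make the prejudiced HK model converge. Robust oscillations exist at every attraction strength in $(0,1)$. With two prejudice values they exist for small strengths and are impossible above $2/3$. For small strengths and unrestricted prejudices, predicting a robust cleavage is PSPACE-complete.

We have not determined the exact set of strengths for which two prejudices force convergence. We also do not know whether the hardness result holds for two prejudice values or for large $\alpha$.

## Appendix

### Proof of Lemma 2.3

A *path* for $\epsilon$ is a sequence $(x(t),G_t)_{t\ge0}$ with $x(t)\in[0,1]^n$ and $x(t+1)=F_{G_t}(x(t))$. At $x(t)$, edges of $G_t$ must have length at most $\epsilon$, and non-edges length at least $\epsilon$. The paths form a compact shift-invariant set containing all noise-free trajectories.

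Call $t$ *critical* if $x_i(t)-x_j(t)=\epsilon$ for some $i,j$. We have $x(t)=A_tx(0)+b_t$, where $\|A_t\|\le\lambda^t$ and both $A_t$ and $b_t$ depend only on the word $G_0\cdots G_{t-1}$.

Suppose that a path has infinitely many critical times. Each gives an equation $\ell_t\,x(0)-\epsilon=\beta_t$, whose coefficients are determined by a finite word and a pair of agents, and $\ell_t\to0$. The span of the rows $(\ell_t,-1)$ is closed, so it contains $(0,-1)$. Thus finitely many of the equations determine $\epsilon$. Only countably many $\epsilon$ arise in this way. Fix any other value $\epsilon_0$.

Let $g$ be the number of graphs, and choose $\zeta>0$ with $g^\zeta\lambda<1$. For some $T$, every path for $\epsilon_0$ has at most $\zeta T$ critical times in $[0,T)$. Otherwise a limit of empirical measures would be shift-invariant and give mass at least $\zeta$ to the closed set of paths critical at time $0$. Poincaré recurrence would then give a path with infinitely many critical times.

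Paths branch only at critical times, so at most $g^{\zeta T}$ words of length $T$ issue from any point. The pairs $(x(0),\epsilon)$ admitting a given word form a closed set. By compactness, there is $r>0$ such that the same bound holds for all words issuing from a set of diameter at most $r$, with $\epsilon$ ranging over $I=[\epsilon_0-r,\epsilon_0+r]$.

The endpoints of paths with a given word of length $t$ lie in a set of diameter at most $\lambda^t$. Hence $O(g^{\zeta t})$ words of length $t$ occur for $\epsilon\in I$. The values $\epsilon\in I$ with a path critical at time $t$ therefore have measure $O(g^{\zeta t}\lambda^t)$, which tends to zero. Countably many such intervals $I$ cover all admissible $\epsilon_0$. So for almost every $\epsilon$ there is a time $t_0$ at which no path is critical.

For such $\epsilon$, compactness and shift invariance give $\gamma>0$ such that all pairwise distances differ from $\epsilon$ by at least $\gamma$ at all times $t\ge t_0$. Every trajectory has two such times at which its states are within $\gamma/3$. By contraction, the graph sequences following these two times coincide. The graph sequence is thus eventually periodic, and the trajectory converges to a cycle with margin $\gamma$. This cycle is robust. $\square$

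### Proof of Lemma 2.4

Multiply all anchor weights by $\Lambda$, and let every group move. As $\Lambda\to\infty$, the full update for $G\in\mathcal G$ converges to an affine map in which frame groups average over anchors only. By (2.2), this limit contracts the frame toward its assigned positions.

Let $K'$ be the product of $K$ with a sufficiently small cube about those positions. Each limit map sends $K'$ into its interior, and its fixed point is the one in (iii). These properties are open. So (i)–(iii) hold for the full updates on $K'$, with a large finite $\Lambda$, nearby rational weights, and all $\epsilon$ in an interval about $1$.

Clear denominators to obtain a population, and choose $\epsilon$ in this interval as in Lemma 2.3. A noise-free trajectory starting in $K'$ stays there and converges to a robust cycle. If this cycle were a point, it would be the fixed point for a graph $G\in\mathcal G$ used infinitely often. By (iii), $G$ cannot be used near that point. $\square$

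### Proof of Lemma 3.2

The anchors are $Z_1,\dots,Z_7$. The last has $c=c_+$, and all other groups have $c=c_-$.

First take the limiting values $\lambda=1$ and $c_-=-0.7$. Then (2.2) requires each group with $c=c_-$ to lie $0.7$ to the left of the mean of the anchors it sees. Let $\vartheta=1/2000$, and consider the following configuration.

| group | position | weight | anchors seen |
|---|---|---|---|
| $V$ | $1$ | free | $1$ |
| $H$ | $1.25$ | free | $1,2$ |
| $Z_1$ | $1.7$ | $1$ | $1,2,3$ |
| $Z_2$ | $2.2$ | $1$ | $1,\dots,4$ |
| $Z_3$ | $2.45$ | $18$ | $1,\dots,5$ |
| $Z_4$ | $3.2-\vartheta$ | $w_4$ | $2,\dots,6$ |
| $Z_5$ | $3.2+\vartheta$ | $w_5$ | $3,\dots,6$ |
| $Z_6$ | $X_6$ | $w_6$ | $4,\dots,7$ |
| $Z_7$ | $X_6+0.7$ | chosen below | $6,7$ |

The equations of $V$, $H$ and $Z_1$ hold. Those of $Z_2$ and $Z_3$ hold with

$$w_4=\frac{10}{0.3-\vartheta}\approx33.39,\qquad w_5=\frac{20+w_4}{4(0.05+\vartheta)}\approx264.30 .$$

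Choose $w_6\approx1383.81$ and $X_6\approx4.070$ so that $Z_3,\dots,Z_6$ have total weight $(1.7-\vartheta)/(2\vartheta)=1699.5$ and mean $3.9+\vartheta$. This is the equation of $Z_5$. Including $Z_2$ lowers the mean to exactly $3.9-\vartheta$, which is the equation of $Z_4$. The last column agrees with the positions, and no distance equals $1$.

Now keep $w_1,\dots,w_6$ fixed and use the actual $\lambda$ and $c_-$. Given $X_6$, the equations of $V,H,Z_1,\dots,Z_5$ form a linear system. It is nonsingular even at $\lambda=1$, because each of these groups is linked to $Z_6$ through anchors. Its solution is continuous in the parameters and affine in $X_6$, with slopes tending to $1$. A change of $X_6$ by $o(1)$ therefore puts $V$ exactly at $\nu$.

It remains to choose the weight $w_7$ and position $X_7$ of $Z_7$. Write $X_j$ for the position of $Z_j$, and put

$$\mu=(X_6-c_-)/\lambda=X_6+0.7+o(1),\qquad E=\sum_{j=4}^6w_j(\mu-X_j)>0.$$

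The equations of $Z_6$ and $Z_7$ are

$$X_7=\mu+\frac{E}{w_7},\qquad \alpha X_7+\lambda\frac{w_6(X_7-X_6)}{w_6+w_7}=c_+ .$$

Substitute the first into the second. At $w_7=a^{-1/2}$ the left side has order $a^{1/2}$, and so exceeds $c_+$. As $w_7\to\infty$ it tends to $\alpha\mu<c_+$. Hence there is a solution with $w_7>a^{-1/2}$. It has $X_7=X_6+0.7+o(1)$, so the neighborhoods are those in the table. $\square$

### Proof of Lemma 4.2

**Step 1: arbitrary forces between adjacent groups.** Let $\Phi_k,\Psi_k$ $(1\le k\le\ell)$ belong to a finite set of Lipschitz functions, and let $\sigma'>0$. Put $D_k=y_{k-1}-y_k$. For all small $\alpha$ we realize

$$y_k(t+1)-y_k(t)=\alpha\big[-y_k+\Psi_k(D_k)+\Phi_{k+1}(D_{k+1})+e_k\big],\qquad |e_k|\le\sigma',\tag{A.1}$$

for $0\le k\le\ell$, as long as $\|y\|\le M$. Terms outside the index range are omitted. We choose a large constant $\gamma$, then small constants $I$, $\rho$ and $\alpha$, in this order. None depends on $\ell$.

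For each gap, write

$$(\Phi(D),\Psi(D))=\gamma D\,(-1,1)+\varphi_{1/8}(D)\,(\tfrac98,-\tfrac{11}8)+\varphi_{3/8}(D)\,(\tfrac{11}8,-\tfrac98).\tag{A.2}$$

The last two vectors are independent and sum to $\frac52(1,-1)$. Each $\varphi_o(D)$ is therefore $\frac25\gamma D$ plus a Lipschitz function independent of $\gamma$. Choose $\gamma$ so that all the $\varphi_o$ are strictly increasing. The *thresholds* of $\varphi_o$ are the points of $[-2M,2M]$ at which its value is a multiple of $I$.

Place *heavy* groups of weight $1$, with mean opinions $X_k=\frac32k+\rho y_k$. A group is *attached* to heavy group $k$ with offset $o$ if it has $c=\frac32k\alpha+o$. Put $w=\sqrt{\alpha\rho I}$. In each gap, add:

- a *bridge* of weight $2\gamma\alpha$, whose prejudice is the nominal midpoint of the gap;
- for each $o\in\{1/8,3/8\}$, a *probe* of weight $w$, attached to the left heavy group with offset $o$;
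- for each threshold $\theta$ of $\varphi_o$, a *target* of weight $w$, attached to the right heavy group with offset $o-\frac12+\rho\theta$.

Let weight $1$ correspond to $\lceil\alpha^{-2}\rceil$ agents, and round the other weights accordingly.

The *nominal* positions are obtained by setting $\rho=w=0$. In units of $1/8$ they lie in $\{0,1,3,6,9,11\}+12\mathbb Z$. The only pairs at nominal distance $1$ are a probe and one of its own targets. All other nominal distances differ from $1$ by at least $1/8$. Near these positions, an attached group sees exactly one heavy group and a bridge sees two.

We prove (A.1) by induction, together with the following description of the light groups. A bridge lies within $O(w)$ of the midpoint of its heavy groups. A group $j$ attached to heavy group $k$ with offset $o_j$ has diameter $O(w)$ and mean

$$x_j(t)=X_k(t)+o_j+w\sum_i\pi_{ij}\big(\bar x_i-\tfrac32k\big)+O_I(w\rho)+o(w).\tag{A.3}$$

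The sum is over probes and targets. Here $\bar x_i$ is the nominal position, and $\pi_{ij}$ is the fraction of possible edges between groups $i$ and $j$ present at time $t-1$. The constant in $O_I$ may depend on $I$ but not on $\rho$ or $\alpha$. We choose the initial positions to satisfy this description, counting a probe–target pair as joined when $\theta\le D$.

Assume the description up to time $t$. The distance between a probe and its target is $1-\rho(D-\theta)+O(w)$. For small $\alpha$, the probe is thus fully joined to its targets with $\theta<D$ and not joined to the others, with at most one exception. The same is true of the edges at time $t-1$, since $D$ changes by $O(\alpha)$ per step.

The heavy groups obey

$$X_k(t+1)=c_k+\lambda X_k+\frac{\lambda}{d_k}\sum_jw_j(x_j-X_k)+O(\alpha^2).$$

The sum is over the attached groups and adjacent bridges, and $d_k=1+O(w)$ is constant in time. Substitute (A.3). The variable contributions of a gap to its left and right heavy groups are as follows.

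- The bridge contributes $\alpha\rho\,\gamma D\,(-1,1)$.
- Each joined probe–target pair contributes $w^2(1+o,\ o-\frac32)$. This is $\alpha\rho I$ times the corresponding vector in (A.2).
- The remaining variable terms are $O_I(\alpha\rho^2)+o(\alpha)$.

The number of joined targets, multiplied by $I$, is $\varphi_o(D)$ plus a constant, up to $O(I)$. Choose $c_k-\frac32k\alpha$ to cancel all the constant contributions. Dividing by $\rho$ and using (A.2), we obtain (A.1) with error $O(I)+O_I(\rho)+o(1)$. This is below $\sigma'$ by the order of our choices.

In particular, $X_k(t+1)-X_k(t)=O(\alpha)$. An attached agent has a neighborhood of weight $1+O(w)$, and each light neighbor is within $O(\rho)+O(w)$ of its nominal position. Expanding its update gives (A.3) and the diameter bound at time $t+1$. The bridges are handled in the same way. This closes the induction.

**Step 2: from differences to the chain.** Take $\ell=2m$ and write

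$$(y_0,\dots,y_{2m})=(u_0,z_1,u_1,\dots,z_m,u_m).$$

Put $f_0^+=0$, $f_{m+1}^-(z)=-z$ and $g_k=f_k^0-f_{k-1}^+-f_{k+1}^-$. Step 1, with $\sigma'=\eta^2$, realizes the increments

$$
\begin{aligned}
\Delta z_k/\alpha&=-z_k+\tfrac12(z_k-u_{k-1})+\tfrac12(z_k-u_k)+\eta g_k(z_k-u_k)+O(\eta^2),\\
\Delta u_k/\alpha&=-u_k-2\eta f_{k+1}^-(z_k-u_k)-2\eta f_k^+(z_{k+1}-u_k)+O(\eta^2).
\end{aligned}
$$

Let $\bar u_k=-2\eta\,[f_{k+1}^-(z_k)+f_k^+(z_{k+1})]$, and start with $u_k=\bar u_k+O(\eta^2)$. While $\|z\|\le M$, these equations give $u_k=O(\eta)$ and $\Delta z_k=O(\alpha\eta)$. Consequently

$$|u_k-\bar u_k|(t+1)\le\lambda|u_k-\bar u_k|(t)+O(\alpha\eta^2),$$

so $u_k=\bar u_k+O(\eta^2)$ throughout. Substitution gives

$$\Delta z_k=\alpha\eta\big[f_k^-(z_{k-1})+f_k^0(z_k)+f_k^+(z_{k+1})+O(\eta)\big].$$

For small $\eta$ this proves (a).

**Step 3: the two halves.** Attach a single agent to the last heavy group with offset $1/8$. The agents so far form the first half, which is connected through the bridges.

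The second half consists of a group with prejudice and initial opinion $\frac32(\ell+1)$, and a single agent attached to it with offset $-3/8$. Choose its size so that the halves are equal. The two single agents start at their offsets.

The single agents have weight at most $\alpha^2$, so Step 1 is unaffected. The new group stays within $O(\alpha)$ of its prejudice. The only possible edge between the halves joins the two single agents, whose distance is

$$1-\rho u_m+O(w)=1-2\rho\eta\,(z_m+O(\eta))+O(w).$$

This proves (b).

Apart from the shifts $\frac32k$, all data come from a finite list independent of the chain. They may be rounded to rationals within $\alpha^2$. This gives the bounds on size and construction time. $\square$

### Proof of Lemma 4.3

Encode the bits $0,1$ as $s=-1,1$. Write $\mu'=0$ when a stage forwards nothing. Let $R=10^4$ and $\operatorname{sat}(u)=\max\{-1,\min\{1,2u\}\}$. The variables of the chain are, in order,

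$$Q,\ Y_0,\ W_0,\ Y_1,\ W_1,\ \dots,\ Y_L,\ W_L .$$

The first three form a clock. For $j\ge1$, the sign of the *wire* $W_j$ stores the bit of stage $j$, and a large excursion of $|W_j|$ carries a message. The fast variable $Y_j$ reads the incoming message.

**The stages.** Let $\phi$ be nondecreasing and piecewise linear, with the following values and constant beyond the last interval.

| interval | $[0,10]$ | $[15,R]$ | $[1.5R,8R]$ | $[(16\mu-1)R,(16\mu+1)R]$, $1\le\mu\le16$ |
|---|---|---|---|---|
| $\phi$ | $0$ | $10$ | $20$ | $20+10\mu$ |

List the numbers $20+10\mu+2s$ as $p_1<\dots<p_{32}$. Then $p_1=28$, and consecutive values differ by at least $4$.

Put $\Theta(Y)=24Y$ for $Y\le1$. For $1\le k\le32$ put $\Theta(2k)=4$ and $\Theta(2k+1)=p_k+2$. Interpolate linearly, and keep $\Theta$ constant beyond $65$. Call $[2k,2k+1]$ *branch $k$*. Let $\chi$ be the trapezoid function equal to $1$ on $[7,13]$ and to $0$ outside $(6,14)$.

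Suppose that $p_k$ corresponds to $(\mu,s)$, and that the table of stage $j$ sends this pair to $(\mu',s')$. On branch $k$ define the *force*

$$f_j(Y)=\Gamma\,\chi(\Theta(Y)),\qquad \Gamma=s'(16R\mu'+4).$$

Off the branches put $f_j=0$. Suppressing the errors, the equations of stage $j$ are

$$
\begin{aligned}
\dot Y_j&=\beta\,[\pi_j-\Theta(Y_j)],\qquad \pi_j=\phi(|W_{j-1}|)+2\operatorname{sat}(W_j),\\
\dot W_j&=-W_j+\operatorname{sat}(W_j)+f_j(Y_j).
\end{aligned}
$$

Initially $Y_j=0$ and $W_j$ is the initial bit. These equations have the form (4.1), and finitely many functions suffice for all tables.

Take $\sigma\le0.01$, and $\beta$ so large that $\tau_*=264/\beta$ satisfies $(256R+4)\tau_*\le0.1$. We drop the index $j$ and use two facts.

- If $|\pi-\Theta(Y)|\ge1/2$, then $Y$ moves in the direction of $\pi-\Theta(Y)$ at speed at least $\beta/4$. So $Y$ stays in $[-1,65]$. A one-way passage at this speed lasts at most $\tau_*$, and the force during it changes $W$ by at most $0.1$.
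- We always have $|\dot W+W-f(Y)|\le2$.

A stage is *at rest* with bit $s$ if $Y\le1$ and $|W-s|\le1/4$. It remains at rest while $|W_{j-1}|\le10$.

A *pulse* carrying $\mu\ge1$ on a wire is a time interval $[\tau_0,\tau_1]$ with three properties.

- On it, $|W|\le(16\mu+1)R$. Also $|W|\ge(16\mu-1)R$ on a subinterval of length $1/2$.
- After $|W|$ first reaches $8R$, it stays above $2R$ until $\tau_1$.
- After $\tau_1$, the force vanishes until $|W|$ has fallen to $10$. Thereafter $|W|\le10$ until the next pulse. The same bound holds before the first pulse.

The time from the end of one pulse to the start of the next is a *pause*.

**Claim.** There is an absolute constant $T\ge10$ with the following property. Suppose that a stage at rest with bit $s$ receives a pulse $[\tau_0,\tau_1]$ carrying $\mu$, followed by a pause of at least $T$. Then it is at rest with bit $s'$ at time $\tau_1+T$. If $\mu'\ge1$, it emits a pulse carrying $\mu'$ within $[\tau_1,\tau_1+T]$. If $\mu'=0$, then $|W|\le10$ throughout. If $s'=s$, then $sW\ge1/2$ throughout.

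To prove this, let $p_k$ correspond to $(\mu,s)$. After $\tau_1$, the quantity $u=|W_{j-1}|$ obeys $-u\le\dot u\le-u+2$ until it reaches $10$. Let $\tau_2,\tau_3,\tau_4,\tau_5$ be the times at which it equals $1.5R$, $R$, $15$ and $10$. Then

$$\tau_3-\tau_2<\tfrac12,\qquad \tau_4-\tau_3\ge\ln(R/15),\qquad \tau_5-\tau_4<\tfrac12 .$$

*Reading, up to $\tau_2$.* While $sW\ge1/2$ we have $\pi\le p_k$, so $Y$ cannot pass $2k+1$. Until $u$ reaches $8R$ we have $\pi\le22$, so $Y\le1$. From then until $\tau_2$ we have $\pi\ge18$. Hence $Y$ crosses each component of $\{\Theta\le14\}$ only upward and at high speed. These components contain the support of $f$. It follows that $|W-s|\le0.35$, so the condition $sW\ge1/2$ persists.

On an interval of length $1/2$ we have $\pi=p_k$. During it, $Y$ passes the point of branch $k$ where $\Theta=15$, since $\Theta\le p_k-2$ to the left of that point. It cannot return below that point before $\tau_2$.

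*Firing, from $\tau_2$ to $\tau_4$.* Here $8\le\pi\le22$. So $Y$ stays on branch $k$, and the force lies between $0$ and $\Gamma$. On $[\tau_3,\tau_4]$ we have $8\le\pi\le12$, so the force equals $\Gamma$ from $\tau_3+\tau_*$ on. Thus $-2\le s'W\le|\Gamma|+2$ throughout, and on $[\tau_4-\frac12,\tau_4]$,

$$|W-\Gamma|\le2+28(|\Gamma|+2)/R<R-4 .$$

The first inequality also gives $s'W(\tau_4)\ge1$, even if $\mu'=0$. If $s'=s$, the force has sign $s$ and preserves $sW\ge1/2$.

*Resetting, from $\tau_4$ on.* While $s'W\ge1/2$, the quantity $\pi$ is nonincreasing. The variable $Y$ can leave branch $k$ only once $\pi\le4.5$. After that it crosses $\{\Theta\ge6\}$ only downward and at high speed. Forces from the other branches therefore change $W$ by at most $0.1$, so $s'W\ge1/2$ persists.

After $\tau_5$ we have $\pi\le2$. Hence $Y\le1$ from $\tau_5+\tau_*$ on, and $W$ relaxes without force to within $1/4$ of $s'$. All these times are bounded by an absolute constant, which defines $T$.

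If $\mu'\ge1$, then $[\tau_2,\tau_5+\tau_*]$ is a pulse carrying $\mu'$. The first and third properties were just proved. For the second, the force differs from $\Gamma$ only on an initial and a final interval, each shorter than $0.6$. In neither can $|W|$ fall from $8R$ to $4R$. Between them the full force prevents any fall below $4R$, and the final interval starts with $|W|\ge15R$. This proves the Claim.

**The clock.** We use a standard relaxation oscillator. Put $\kappa=1/(2T)$ and require $\sigma\le\kappa/4$. Starting from $(Q,Y_0,W_0)=(0,-1,1)$, let

$$
\begin{aligned}
\dot Q&=-\kappa\operatorname{sat}(Y_0),\\
\dot Y_0&=\beta\,[Q-Y_0+\tfrac32\operatorname{sat}(Y_0)],\\
\dot W_0&=-W_0+\operatorname{sat}(W_0)+f_0(Y_0).
\end{aligned}
$$

Here $f_0$ is $0$ below $-1/4$, is $16R+4$ above $1/4$, and is linear in between.

While $Y_0\le-1/4$, the variable $Q$ increases at rate at least $\kappa/4$. The variable $Y_0$ cannot pass $-1/2$ upward before $Q\ge0.9$, and is driven upward at high speed once $Q\ge1.5$. So it reaches $-1/4$ at a time when $Q\ge0.9$. It then reaches $1/2$ within time $\tau_*$, and cannot fall below $1/2$ until $Q\le-0.9$. That takes at least $1/\kappa$.

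The downward switch is symmetric, and $|Q|\le3$ and $|Y_0|\le5$ throughout. The force thus alternates between $0$ and $16R+4$. Each value is held for at least $2T$ between switches, and each switch lasts at most $\tau_*$. So $W_0$ carries infinitely many pulses with message $1$, separated by pauses of at least $2T$.

**Timing.** No stage is influenced by later stages, so we can apply the Claim to one stage after another. If the incoming pauses are at least $S\ge2T$, the outgoing pauses are at least $S-T$. For a divider they are at least $2S-T$.

After $d$ dividers the pauses are therefore at least $(2^d+1)T$. After at most $d$ further stages they are still at least $(2^d+1-d)T\ge2T$. So every stage of a padded pipeline processes all its messages correctly, and $\|z\|<M=300R$.

Since $z_m=W_L$, the Claim gives (a) and (b). In case (c), the last stage rests for at least $2^{L-1}T\ge2^L$ after each flip. $\square$
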